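\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Largest searchable neighborhoods of the bipartite quadratic assignment
problem under nonuniform exponential time hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solution of the \emph{bipartite quadratic assignment problem} is a pair
$(x,y)\in\xx\times\yy$. Its known exponential neighborhoods list a few values of
one component and optimize over the other. We show, conditionally, that this
method is essentially optimal. Let $n$ be the larger dimension and let $F$ be any
set of solutions that does not depend on the costs. Suppose that a circuit of
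size $T$, where $T$ lies between the input length and $2^{n^{1/8}}$, always
returns a solution no worse than every member of $F$. Under the nonuniform strong
exponential time hypothesis, $|F|\le T^{1+o(1)}\max\{|\xx|,|\yy|\}$, and the
exponent of $T$ is best possible. Under the weaker nonuniform exponential time
hypothesis, all but $2^{-n^{1/5}}\max\{|\xx|,|\yy|\}$ members of $F$ have one of
their components in a fixed list of length $T^{O(1)}$. Under the same hypothesis,
the optimized swap neighborhood is therefore the largest polynomially searchable
cost-independent neighborhood, up to a polynomial factor. Both theorems hold for
bipartite boolean quadratic programs as well, and the second also holds for the
bilinear assignment problem.
\medskip

\noindent\emph{Keywords:} Quadratic assignment, bilinear programs, exponential
neighborhoods, domination analysis, fine-grained complexity.
\end{abstract}

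\section{Introduction}

Let $\xx$ be a set of words of length $m$ and $\yy$ a set of words of length $n$.
Given cost tables $Q_{ij}$, $c_i$ and $d_j$, consider the problem
\begin{align*}
\text{Minimize}\quad & f(x,y)=\sum_{i=1}^m\sum_{j=1}^n Q_{ij}(x_i,y_j)
   +\sum_{i=1}^m c_i(x_i)+\sum_{j=1}^n d_j(y_j)\\
\text{subject to}\quad & x\in\xx,\quad y\in\yy .
\end{align*}
Write $[q]=\{0,\ldots,q-1\}$. The two types of the \emph{bipartite quadratic
assignment problem} (BQAP1 and BQAP2), the \emph{bipartite boolean quadratic
program} (BBQP) and the \emph{bilinear assignment problem} (BAP) are the
following cases.
\[
\begin{array}{c|cccc}
 & \text{BQAP1} & \text{BQAP2} & \text{BBQP} & \text{BAP}\\ \hline
\xx & [n]^m & [m]^m & [2]^m & \text{permutations of }[m]\\
\yy & [m]^n & [n]^n & [2]^n & \text{permutations of }[n]
\end{array}
\]
The two sides can be exchanged, so we assume that $2\le m\le n$. Then
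$|\xx|\le|\yy|$ for large $n$.

Each of these problems becomes easy once $x$ or $y$ is fixed. Call
$\{x\}\times\yy$ a \emph{row}, $\xx\times\{y\}$ a \emph{column}, and either of
them a \emph{line}. A union of polynomially many lines can be searched in
polynomial time. The concurrent swap and optimized swap neighborhoods of BQAP1
and BQAP2, studied by Punnen and Wang~\cite{PW} and by \'Custi\'c and
Punnen~\cite{CP}, are of this kind. The same construction is used for
BBQP~\cite{PSK} and BAP~\cite{SCPB}. When $m=n$, it reaches roughly the square
root of the number of solutions. On the other hand, it is proved in~\cite{CP}
that one can efficiently dominate a fraction $1/(mn)$ of all solutions of BQAP1
and BQAP2, where the dominated set varies with the costs. This leaves a wide gap
in which a better neighborhood might lie.

How large a searchable neighborhood can be is a basic question of very
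large-scale neighborhood search~\cite{AEOP}. Deineko and Woeginger~\cite{DW}
raised it for the traveling salesman and quadratic assignment problems, and
proved hardness for a number of specific neighborhoods. Gutin and Yeo~\cite{GY}
showed that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomially
searchable neighborhood of the asymmetric traveling salesman problem has $(n-k)!$
tours, for any fixed $k$. In mechanism design, Papadimitriou, Schapira and
Singer~\cite{PSS} used the Sauer--Shelah lemma to embed a hard problem in an
arbitrary large set of solutions. That method loses a logarithm in the exponent,
because $R$ binary vectors of length $n$ may shatter only about $\log R/\log n$
coordinates. It therefore cannot tell a polynomial factor from a factor
$n^{\log n}$. For the four problems above, we know of no earlier bound on
arbitrary neighborhoods beyond what follows from the hardness of dominating
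almost all solutions~\cite{CP,PSK}.

In this paper we remove that loss and determine the trade-off between size and
search effort. Let $F$ be a cost-independent neighborhood that is searched by a
circuit of size $T$, with $T$ between the input length and $2^{n^{1/8}}$. Under
the nonuniform strong exponential time hypothesis we prove, for BQAP1, BQAP2 and
BBQP, that
\[
|F|\le T^{1+o(1)}\,|\yy|
\]
(Theorem~\ref{thm:size}). Listing rows gives $Tn^{-O(1)}|\yy|$ solutions as long
as there are enough rows, so the exponent is sharp. Under the nonuniform
exponential time hypothesis we also describe the shape of $F$, for all four
problems (Theorem~\ref{thm:structure}). All of $F$ lies on $T^{O(\log^2n)}$
lines, and $T^{O(1)}$ lines suffice if $2^{-n^{1/5}}|\yy|$ solutions are set
aside. The main idea is to use all the information in one component, rather than
a shattered part of it. We hash $x$ to a truth assignment and let $y$ carry out
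the modular reduction that the hash function requires.

Logarithms are to base 2. Let $L\ge mn$ be the number of entries in the cost
tables. A set $F\subseteq\xx\times\yy$ is \emph{$T$-dominated} if there is a
Boolean circuit with at most $T$ gates which, for every instance with integer
entries in $[-n^6,n^6]$, returns a feasible solution no worse than every member
of $F$. The returned solution need not belong to $F$, and $F$ need not have a
short description. If a polynomial time algorithm searches a cost-independent
neighborhood, then the neighborhood of each fixed solution is
$n^{O(1)}$-dominated.

An \emph{$(\ell,\gamma)$-formula} on $k$ variables is a conjunction of $\gamma k$
clauses with $\ell$ literals each, repetitions allowed. We use the following
hypotheses.
\begin{description}
\item[Nonuniform ETH.] For some $\lambda\in(0,1)$ there are integers
$\ell,\gamma$ such that, for all large $k$, satisfiability of
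$(\ell,\gamma)$-formulas on $k$ variables requires circuits of size
$2^{\lambda k}$.
\item[Nonuniform SETH.] The same holds for every $\lambda\in(0,1)$.
\end{description}
These are circuit versions of the hypotheses in~\cite{IP,IPZ}. By the
sparsification lemma~\cite{IPZ}, the linear bound on the number of clauses does
not change them.

A \emph{bit of $x$} is a 0-1 valued function of a single coordinate of $x$,
possibly constant. Bits of $y$ are defined likewise. Each of $x$ and $y$ is
determined by $S=n\lceil\log n\rceil$ bits, namely its binary encoding padded
with zeros. For $n\ge16$, all four problems satisfy
\begin{equation}\label{eq:ratio}
|\yy|\ge 2^{(n-m)/2}\,|\xx|.
\end{equation}
For BQAP1 this holds because $n\log m-m\log n$ is concave in $m$, vanishes at
$m=n$, and is at least $(n-2)/2$ at $m=2$. The other cases are immediate.

\section{Projections and shattered sets}

This section contains three combinatorial lemmas, none of which needs a
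complexity assumption. For a set $Z$ of words of equal length and a set $I$ of
positions, let $Z_I$ be the set of restrictions to $I$ of the members of $Z$. A
set $Z\subseteq\{0,1\}^s$ \emph{shatters} $I$ if $|Z_I|=2^{|I|}$. We rely on
three known facts.
\begin{itemize}
\item[(F1)] (Pajor's form of the Sauer--Shelah lemma~\cite{Paj}.) A nonempty set
$Z\subseteq\{0,1\}^s$ shatters at least $|Z|$ sets of positions. In particular,
it shatters a set of size at least $\log|Z|/\log(s+1)$.
\item[(F2)] (Alon~\cite{Alon}, Frankl~\cite{Fra}.) For every
$Z\subseteq\{0,1\}^s$ there is a family $\hh$ of sets of positions, closed under
taking subsets, such that $|\hh|=|Z|$ and each set $I$ contains at most $|Z_I|$
members of $\hh$.
\item[(F3)] (Shearer's lemma~\cite{CGFS}.) Let $Z$ be a nonempty finite set of
words. If a random set $I$ contains each position with probability at least
$\alpha$, then $\E\log|Z_I|\ge\alpha\log|Z|$. By Jensen's inequality,
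$\E|Z_I|\ge|Z|^\alpha$.
\end{itemize}

The first lemma is a two-sided version of (F1). A set of pairs is a
\emph{matching} if any two of its members differ in both components.

\begin{lemma}\label{lem:two}
There is an absolute constant $K$ with the following property. Let $s\ge2$ and
$d\ge3$, and let $M\subseteq\{0,1\}^s\times\{0,1\}^s$ be a matching with
$\log|M|\ge Kd\log^2s$. Then $M$ shatters a set that has $d$ positions on each
side.
\end{lemma}

\begin{proof}
A position is \emph{free} in $G\subseteq M$ if it is not constant on $G$. Let
$a(G)$ and $b(G)$ be the numbers of free positions on the two sides. They do not
increase when $G$ shrinks. Since $M$ is a matching, both are positive whenever
$|G|\ge2$.

To \emph{trim} a set of size $g$, repeat the following step by some fixed rule:
if a free position takes one of its values on fewer than $g/(4s)$ of the
remaining members, delete those members. Each of the $2s$ positions is used at
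most once, so more than $g/2$ members remain. A \emph{move} from a trimmed set
selects a free position and a value, keeps the members having that value, and
trims the result. A move divides the size by at most $8s$.

Put $t=4d$ and trim $M$. As long as some sequence of at most $2t$ moves brings
$a$ or $b$ below $39/40$ of its current value, perform such a sequence and call
it a round. After $j=\lfloor80\ln s\rfloor+1$ rounds we would have
$ab\le s^2e^{-j/40}<1$. The set would still have at least
$\frac12|M|(8s)^{-2tj}$ members, which is at least 2 if $K$ is large enough. This
is impossible. Hence the process stops earlier, at a set $G$ with $|G|\ge2$.

Choose positions $\pi_1,\ldots,\pi_{2t}$ independently. The first $t$ are uniform
among the free positions of $G$ on the first side, and the others are uniform
among those on the second side. Fix $\beta\in\{0,1\}^{2t}$ and, starting from
$G$, try to make the moves $(\pi_i,\beta_i)$ in order. By the stopping rule,
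given the earlier choices and their success, $\pi_i$ is still free with
probability at least $39/40$. Thus some member of $M$ has the pattern $\beta$ on
$\pi_1,\ldots,\pi_{2t}$ with probability at least $(39/40)^{2t}\ge e^{-t/19}$.

It follows that, for some choice of the positions, at least $4^te^{-t/19}$
patterns occur. By (F1), these patterns shatter at least that many subsets of
$\{1,\ldots,2t\}$. By Hoeffding's inequality, at most $2\cdot4^te^{-t/8}$ subsets
have fewer than $t/4$ elements in one of the two halves. The latter number is
smaller, as $t\ge12$. So some shattered set has at least $d$ indices in each
half. Being shattered, these indices refer to distinct positions.
\end{proof}

The second lemma shows that most positions can be discarded while a fixed power
of the size is retained. Alon, Moshkovitz and Solomon~\cite{AMS} proved sharp
estimates of this type for projections onto $s^{1-o(1)}$ positions. We need a
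smaller projection, and obtain it by a fingerprint argument in the style of
Kleitman and Winston~\cite{KW}.

\begin{lemma}\label{lem:trace}
Let $s\ge16$, and let $Z\subseteq\{0,1\}^s$ have $2^a$ members, where
$1\le a\le s^{1/4}$. Then there is a set $I$ of $t=\lceil2s^{3/4}\rceil$
positions with $|Z_I|\ge2^{a/4}$.
\end{lemma}

\begin{proof}
Let $P$ be the maximum of $|Z_I|$ over $|I|=t$, and take $\hh$ from (F2). Members
of $\hh$ have at most $a$ elements. For $U\in\hh$, let $C(U)$ consist of the
positions that belong to at least a fraction $a/t$ of the members of $\hh$
containing $U$. Then $|C(U)|\le t$, so $C(U)$ contains at most $P$ members of
$\hh$.

Given $V\in\hh$, start with $U=\emptyset$. While $V\not\subseteq C(U)$, add an
element of $V\setminus C(U)$ to $U$. Each step multiplies the number of members
containing $U$ by less than $a/t\le s^{-1/2}$, and $V$ is always one of them.
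There are therefore at most $j=2a/\log s$ steps. If $N$ is the number of members
of $\hh$ of size at most $j$, we conclude that $2^a\le NP$.

Since $j\le t/2$, a random set of $t$ positions contains a given set of size at
most $j$ with probability at least $(t/(2s))^j\ge s^{-j/4}=2^{-a/2}$. Hence
$N\le2^{a/2}P$, and $P^2\ge2^{a/2}$.
\end{proof}

The third lemma supplies auxiliary binary variables. They are chosen without
knowing the set in which they will have to vary.

\begin{lemma}\label{lem:select}
Let $W$ be either $[q]^p$ with $q\ge2$, or the set of permutations of $[p]$.
Suppose that $D\ge0$ and $r(D+\log(p+1))\le p$. There is a random list
$b=(b_1,\ldots,b_r)$ of bits, depending on distinct coordinates, such that
\[
\Pr\bigl[\,b(y)=\beta\text{ for some }y\in A\,\bigr]\ge\tfrac12
\]
for every $\beta\in\{0,1\}^r$ and every $A\subseteq W$ with $|A|\ge2^{-D}|W|$.
\end{lemma}

\begin{proof}
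Let $W=[q]^p$. Choose a uniformly random list $J=(j_1,\ldots,j_r)$ of distinct
coordinates. For each $i$, independently choose a uniformly random pair
$(a_i^0,a_i^1)$ of distinct letters. Let $b_i(y)=1$ exactly when
$y_{j_i}=a_i^1$. The required event occurs if the word $(a_i^{\beta_i})_i$ lies
in $A_J$. This word is uniform in $[q]^r$ and independent of $J$. By (F3), the
probability is at least
\[
q^{-r}\,\E|A_J|\ge q^{-r}|A|^{r/p}\ge2^{-Dr/p}\ge\tfrac12.
\]

For permutations, replace the $\lfloor p/2\rfloor$ smallest letters by 1 and the
others by 0. The image of $A$ has at least
$2^{-D}\binom{p}{\lfloor p/2\rfloor}\ge2^{p-D}/(p+1)$ members. Now apply the
preceding argument with $q=2$ and with $D+\log(p+1)$ in place of $D$.
\end{proof}

\section{Structure of searchable neighborhoods}\label{sec:structure}

Fix $\lambda,\ell,\gamma$ as in nonuniform ETH, and fix a constant
$\theta>1/\lambda$. Implied constants may depend on these four numbers, and $n$
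is always sufficiently large in terms of them. Let $F$ be $T$-dominated, where
$L\le T\le2^{n^{1/8}}$, and put
\[
k=\lceil\theta\log T\rceil,\qquad\text{so that}\qquad \log n\le k\le n^{1/7}.
\]
From now on, a \emph{formula} is an $(\ell,\gamma)$-formula on $k$ variables.
Since $2^{\lambda k}\ge T^{\lambda\theta}$ and $\lambda\theta>1$,
\begin{equation}\label{eq:hard}
\text{no circuit of size }Tk^{O(1)}\text{ decides satisfiability of formulas.}
\end{equation}

The next lemma is the main reduction. It assumes nothing about the set $Z$ except
its size, which exceeds the number of truth assignments only by a factor of 8.

\begin{lemma}\label{lem:core}
Let $s\le S$ and $r=\lceil k^2\sqrt s\rceil$. Under \eqref{eq:hard}, there cannot
exist
\begin{itemize}
\item a list $z=(z_1,\ldots,z_s)$ of bits of $x$,
\item a set $Z\subseteq\{0,1\}^s$ with $|Z|=2^{k+3}$, and
\item random lists $z'=(z'_1,\ldots,z'_s)$ and $b=(b_1,\ldots,b_r)$ of bits of
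$y$, with the $b_i$ depending on distinct coordinates,
\end{itemize}
such that, for all $\zeta\in Z$ and $\beta\in\{0,1\}^r$,
\begin{equation}\label{eq:real}
\Pr\bigl[\,z(x)=z'(y)=\zeta\text{ and }b(y)=\beta
\text{ for some }(x,y)\in F\,\bigr]\ge\tfrac12 .
\end{equation}
The same holds with the roles of $x$ and $y$ exchanged.
\end{lemma}

\begin{proof}
Suppose that these objects exist, and note that $s\ge k$. We turn a formula
$\varphi$ into an instance of the optimization problem.

\emph{Hashing.} For $i=1,\ldots,k$, define
\[
u_i(\zeta)=a_{i0}+\sum_{j=1}^s a_{ij}\zeta_j .
\]
The coefficients take the values $0,1,-1$ with probabilities
$\frac12,\frac14,\frac14$, independently of each other and of $(z',b)$. Let
$h(\zeta)$ be the truth assignment in which variable $i$ is true exactly when
$u_i(\zeta)$ is odd. The coefficients are uniform modulo 2, so the assignments
$h(\zeta)$ are uniform and pairwise independent.

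Represent a positive literal of variable $i$ by $u_i$ and a negative one by
$u_i+1$. For each clause, take all $2^\ell$ subset sums of the $\ell$ forms
representing its literals. Let $\mathcal V$ be the resulting list of
$2^\ell\gamma k$ affine forms. If $h(\zeta)$ violates a clause, all of the sums
for that clause are even at $\zeta$. Otherwise exactly half of them are even.
Thus
\begin{equation}\label{eq:count}
\#\{v\in\mathcal V: v(\zeta)\text{ is even}\}
=2^{\ell-1}\bigl(\gamma k+\#\{\text{clauses violated by }h(\zeta)\}\bigr).
\end{equation}

\emph{Expressing parity.} Let $B$ be the smallest odd integer that is at least
$\ell(4\sqrt{sk}+1)$. For every integer $v$,
\begin{equation}\label{eq:parity}
\min_{\beta\in\{0,1\}^B}\Bigl[(v+B)^2-4\sum_{\tau=1}^B\beta_\tau(v+B-2\tau+1)\Bigr]
=\min_{0\le\tau\le B}(v+B-2\tau)^2 .
\end{equation}
Indeed, the coefficient of $\beta_\tau$ is $(v+B-2\tau)^2-(v+B-2\tau+2)^2$. It
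increases with $\tau$, so the minimum is attained when the ones of $\beta$ form
an initial segment, and then the sum telescopes. The right side of
\eqref{eq:parity} is at least 1 for even $v$ and at least 0 for odd $v$. Both
bounds are attained when $|v|\le B$.

\emph{The instance.} We have $B|\mathcal V|=O(k^{3/2}\sqrt s)\le r$. Hence we can
assign a different bit $b_{v,\tau}$ from the list $b$ to each $v\in\mathcal V$
and each $\tau=1,\ldots,B$. Writing $z=z(x)$, $z'=z'(y)$ and $b=b(y)$, put
\begin{align*}
f(x,y)={}&n^4\sum_{j=1}^s(z_j+z'_j-2z_jz'_j)\\
&+\sum_{v\in\mathcal V}\Bigl[(v(z)+B)(v(z')+B)
-4\sum_{\tau=1}^Bb_{v,\tau}\,(v(z)+B-2\tau+1)\Bigr].
\end{align*}
Every monomial contains at most one bit of $x$ and at most one bit of $y$. Up to
an additive constant, $f$ is therefore an objective function of the required
form. The second line has absolute value $O(ks^2)\le n^3$, and the table entries
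are integers of absolute value at most $n^6$.

Suppose that a feasible solution has $f(x,y)\le2^{\ell-1}\gamma k$. Then $z=z'$,
since otherwise $f(x,y)\ge n^4-n^3$. By \eqref{eq:parity} and \eqref{eq:count},
the assignment $h(z(x))$ satisfies $\varphi$.

Conversely, suppose that $\varphi$ is satisfiable, and fix a satisfying
assignment. The number of its preimages in $Z$ under $h$ has mean 8 and variance
at most 8. It is zero with probability at most $1/8$. By Hoeffding's inequality,
the probability that $|u_i(\zeta)|>4\sqrt{sk}$ for some $i$ and some
$\zeta\in Z$ is at most $k2^{k+3}\cdot2e^{-4k}\le1/8$. With probability at least
$3/4$ there is thus a $\zeta\in Z$ such that $h(\zeta)$ satisfies $\varphi$ and
$|v(\zeta)|\le B$ for all $v\in\mathcal V$. Choose $\beta$ to attain all the
corresponding minima in \eqref{eq:parity}. The pair $(\zeta,\beta)$ is
independent of $(z',b)$, so \eqref{eq:real} applies. Altogether, with probability
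at least $3/8$ the set $F$ contains a solution of value $2^{\ell-1}\gamma k$. In
that event the circuit dominating $F$ returns a solution for which $h(z(x))$
satisfies $\varphi$.

\emph{Circuit size.} Fix the random choices. Each $u_i(z(x))$ and $u_i(z'(y))$
is a constant plus a sum of functions of single coordinates. The tables of these
functions do not depend on $\varphi$ and can be built into the circuit. So can
the tables for the first line of $f$. An entry of the instance is then the sum of
a fixed number, $O(k)$ products arising from the forms in $\mathcal V$, and at
most one term involving a bit from $b$. All numbers have $O(\log n)=O(k)$ binary
digits, so each entry is computed from $\varphi$ by $k^{O(1)}$ gates. The same
tables give $h(z(x))$ from the returned solution with $Lk^{O(1)}$ gates. Hence
one trial, including the test of whether this assignment satisfies $\varphi$,
takes $Tk^{O(1)}$ gates.

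A trial never accepts an unsatisfiable formula. There are $2^{O(k\log k)}$
formulas, so by the union bound some fixed list of $O(k\log k)$ trials accepts
every satisfiable one. This contradicts \eqref{eq:hard}. The argument treats the
two sides symmetrically.
\end{proof}

Random affine hashing is used here as in~\cite{VV}, and the removal of randomness
is Adleman's argument~\cite{Adl}. That the costs can force two sets of variables
to agree is observed in~\cite{CP}.

\begin{theorem}\label{thm:structure}
Assume nonuniform ETH. There is a constant $C$ such that the following holds for
all large $n$, all $2\le m\le n$ and all $L\le T\le2^{n^{1/8}}$. Let $F$ be a
$T$-dominated set of solutions of BQAP1, BQAP2, BBQP or BAP.
\begin{itemize}
\item[\textup{(i)}] $F$ is contained in a union of at most $T^{C\log^2n}$ lines.
\item[\textup{(ii)}] Some union of at most $T^C$ lines contains all but at most
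$2^{-n^{1/5}}|\yy|$ members of $F$.
\item[\textup{(iii)}] If $X_0\times Y_0\subseteq F$ and one of the two factors
has at least $2^{n^{4/5}}$ members, then the other has at most $T^C$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $M\subseteq F$ be a maximal matching. The $2|M|$ lines through its
members cover $F$. Put $d=k+(\ell-1)\gamma k$. It suffices to show that
$\log|M|<Kd\log^2S$.

Suppose not. Lemma~\ref{lem:two}, applied to the binary encodings, gives $d$ bits
$z$ of $x$ and $d$ bits $z'$ of $y$ that take all $4^d$ joint values on $F$.
Given a formula, regard the first $k$ entries of $z$ as a truth assignment, and
give each clause $\ell-1$ of the other entries as slack bits. Let $g_i(z)$ be the
number of true literals in clause $i$, minus 1, minus the sum of its slack bits.
Consider
\[
f(x,y)=n^4\sum_{j=1}^d(z_j+z'_j-2z_jz'_j)+\sum_{i=1}^{\gamma k}g_i(z)g_i(z').
\]
If the formula is satisfiable, some member of $F$ has value 0. Any feasible
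solution of value at most 0 has $z=z'$ and $g_i(z)=0$ for all $i$, and so gives a
satisfying assignment. Each table entry is computed by $k^{O(1)}$ gates. This
contradicts \eqref{eq:hard}.

(ii) Put $D=2n^{1/5}$ and $H=2^{4k+12}$. Call a line \emph{heavy} if it contains
at least $2^{-D}|\yy|$ members of $F$. We claim that
\begin{equation}\label{eq:heavy}
\text{there are fewer than $H$ heavy rows and fewer than $H$ heavy columns.}
\end{equation}
Suppose that $H$ values of $x$ have heavy rows. Since $4k+12\le S^{1/4}$, we may
apply Lemma~\ref{lem:trace} to their encodings. We obtain a list $z$ of
$s=\lceil2S^{3/4}\rceil$ bits of $x$ and a set $Z$ of $2^{k+3}$ values of $z$,
each attained on a heavy row. With $r=\lceil k^2\sqrt s\rceil$ we have
\begin{equation}\label{eq:few}
s+r=O(n^{3/4}\log n),\qquad (s+r)(D+\log(n+1))\le n/2 .
\end{equation}
Lemma~\ref{lem:select}, with $W=\yy$, gives a random list $(z',b)$ of $s+r$ bits
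of $y$. For $\zeta\in Z$, take $x$ with a heavy row and $z(x)=\zeta$. Applying
that lemma to $A=\{y:(x,y)\in F\}$ and the pattern $(\zeta,\beta)$ gives
\eqref{eq:real}, contrary to Lemma~\ref{lem:core}.

If there is a heavy column, then \eqref{eq:ratio} gives $m\ge n-2D\ge n/2$.
Moreover, $F$ contains at least a fraction $2^{-D}$ of each heavy column. The
same argument therefore works with the sides exchanged, and \eqref{eq:heavy}
follows.

The cover in (i) has at most $2^{n^{1/5}}$ lines. Those that are not heavy
contain at most $2^{n^{1/5}-D}|\yy|=2^{-n^{1/5}}|\yy|$ members of $F$ in total.
Since $2H=T^{O(1)}$, the heavy lines satisfy (ii).

(iii) Suppose that $|Y_0|\ge2^{n^{4/5}}$ and $|X_0|\ge H$; the other case is
symmetric. Obtain $z$ and $Z$ from $H$ members of $X_0$ as in (ii). By (F1), the
encodings of the members of $Y_0$ shatter $\Omega(n^{4/5}/\log n)$ positions.
Among these, $\Omega(n^{4/5}/\log^2n)$ belong to distinct coordinates. By
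\eqref{eq:few}, we can take $s+r$ of them as $(z',b)$. Then the event in
\eqref{eq:real} always occurs, again contrary to Lemma~\ref{lem:core}.
\end{proof}

We do not know whether $T^{O(1)}$ lines always cover the whole of $F$.

\section{Size of searchable neighborhoods}

Theorem~\ref{thm:structure}(ii) already gives $|F|\le T^{O(1)}|\yy|$. In this
section we find the exponent and compare the result with the known neighborhoods.

\subsection{The sharp upper bound}

The exponent was weakened by Lemma~\ref{lem:trace}, which discards most of $x$.
We now copy nearly all of $x$ into $y$. This is possible when $|F|$ is a large
multiple of $|\yy|$, and it leaves just enough of $y$ for the auxiliary bits.

\begin{theorem}\label{thm:size}
Assume nonuniform SETH and let $\varepsilon>0$. For all large $n$, all
$2\le m\le n$ and all $L\le T\le2^{n^{1/8}}$, every $T$-dominated set $F$ of
solutions of BQAP1, BQAP2 or BBQP satisfies
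\[
|F|\le T^{1+\varepsilon}\,|\yy| .
\]
\end{theorem}

\begin{proof}
Use the setting of Section~\ref{sec:structure} with $\theta=1+\varepsilon/2$ and
$1/\theta<\lambda<1$. Put
\[
H=2^{4k+12},\qquad p=\lceil n/\log n\rceil,\qquad \rho=4/\log n .
\]
By \eqref{eq:heavy} and the estimate following its proof, at most $H$ rows and
$H$ columns contain all but at most $|\yy|$ members of $F$. We show that these
rows contain at most $2^{k+4}H^\rho|\yy|$ members of $F$, and that the same is
true of the columns. This suffices, because
\[
2^{k+5}H^\rho+1=2^{k+O(k/\log n)}\le T^{1+\varepsilon}.
\]
If $n-m>2\log H$, the columns contain at most $H|\xx|\le|\yy|$ solutions by
\eqref{eq:ratio}. When treating columns we may therefore assume that
$n-m\le8k+24$.

We handle the two cases together. Let $F'$ be the part of $F$ on the chosen rows,
or the part on the chosen columns. In the second case exchange the names of $x$
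and $y$. Then $x$ takes at most $H$ values on $F'$, and $y$ ranges over a set
$[q]^{n'}$ with $n-8k-24\le n'\le n$ and $q^{n'}\le|\yy|$. Suppose, for a
contradiction, that
\begin{equation}\label{eq:big}
|F'|\ge2^{k+4}H^\rho q^{n'} .
\end{equation}

\emph{Compressing $x$.} We construct a random map $e$ from the possible values of
$x$ to $[q]^{n'-p}$. Each letter of $e(x)$ will depend on at most one coordinate
of $x$, and every set $A$ of values of $x$ will satisfy
\begin{equation}\label{eq:compress}
\E|e(A)|\ge|A|^{1-\rho}.
\end{equation}
First write $x$ injectively as a word of length $n$, padding with zeros if
necessary. There are three possibilities.
\begin{itemize}
\item The alphabet of $x$ has at most $q$ letters. Then we use the letters as
they are.
\item The alphabet of $x$ is $[n]$ and $q=m\le n/2$. This happens only for rows
of BQAP1, where $x$ has $m$ coordinates. We expand each coordinate in base $m$,
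which gives $m\lceil\log_mn\rceil$ letters. This number is at most $2m\le n$ if
$n\le m^2$, and at most $\sqrt n\lceil\log n\rceil\le n$ otherwise.
\item The alphabet of $x$ is $[n]$ and $n/2<q<n$. We write each letter with
$\lceil\log n\rceil$ binary digits, and then keep a uniformly random set of
$\lfloor\log q\rfloor$ of them, which we read as a letter of $[q]$. At most two
digits of each letter are dropped.
\end{itemize}
Finally, keep a uniformly random set of $n'-p$ of the $n$ letters. The random
choices do not depend on $x$. A letter is dropped with probability
$(n-n'+p)/n\le2/\log n$. Thus every letter in the first two cases, and every
binary digit in the third, survives with probability at least $1-\rho$. Now (F3)
gives \eqref{eq:compress}.

Let $\widetilde F=\{(e(x),y):(x,y)\in F'\}$. Each set $A_y=\{x:(x,y)\in F'\}$ has
at most $H$ members, so
\[
\E|\widetilde F|\ge\sum_y|A_y|^{1-\rho}\ge H^{-\rho}|F'| .
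\]
By \eqref{eq:big}, we can fix $e$ so that $|\widetilde F|\ge2^{k+4}q^{n'}$.

\emph{Copying it into $y$.} Write $y=(y^1,y^2)$, where $y^2$ consists of the last
$p$ letters. The difference $y^1-e(x)$, taken modulo $q$ in each coordinate, has
$q^{n'-p}$ possible values. Hence some value $g$ occurs for at least $2^{k+4}q^p$
members of $\widetilde F$. For a word $w\in[q]^{n'-p}$, put
\[
G_w=\{y^2\in[q]^p:\ (w,(w+g,y^2))\in\widetilde F\}.
\]
Then $\sum_w|G_w|\ge2^{k+4}q^p$, and at most $H$ of these sets are nonempty.
Those with fewer than $q^p/H$ members contribute at most $q^p$ to the sum. Every
other set contributes at most $q^p$. Consequently there are $2^{k+3}$ words $w$
with $|G_w|\ge q^p/H$.

Let $Z$ consist of the binary encodings of these words. Let $z(x)$ be the binary
encoding of $e(x)$, and let $z'(y)$ be that of $y^1-g$. These are lists of
$s\le S$ bits of $x$ and of $y$, respectively. For $r=\lceil k^2\sqrt s\rceil$ we
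have
\[
r(\log H+\log(p+1))=O(k^3\sqrt S)=O(n^{13/14}\sqrt{\log n})\le p .
\]
Lemma~\ref{lem:select}, with $W=[q]^p$ and $D=\log H$, gives a random list $b$ of
$r$ bits of $y^2$. Let $\zeta\in Z$ encode $w$, and let $\beta\in\{0,1\}^r$. With
probability at least $1/2$, some $y^2\in G_w$ has $b(y^2)=\beta$. By the
definition of $G_w$, there is then a member $(x,y)$ of $F'$ with $e(x)=w$ and
$y=(w+g,y^2)$. It satisfies $z(x)=z'(y)=\zeta$. So \eqref{eq:real} holds, which
contradicts Lemma~\ref{lem:core}.
\end{proof}

Each of the two proofs uses hardness at a single value $k=\lceil\theta\log
T\rceil$. When $T$ is a fixed power of $n$, this expression takes every large
integer value. So if the hypotheses are assumed only for infinitely many $k$,
both theorems still hold for such $T$ and infinitely many $n$.

\subsection{Optimality of swap based neighborhoods}

Let $\mu(T)$ be the largest size of a $T$-dominated set. A row is searched by
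choosing the best letter for each $y_j$ separately or, for BAP, by solving one
linear assignment problem. Hence any $R$ rows can be searched with $Rn^{O(1)}$
gates, and they contain $R|\yy|$ solutions. Together with Theorem~\ref{thm:size},
this determines the trade-off.

\begin{corollary}
Assume nonuniform SETH. For BQAP1, BQAP2 and BBQP, if $T=n^{\omega(1)}$ and
$T\le\min\{|\xx|,2^{n^{1/8}}\}$, then $\mu(T)=T^{1+o(1)}|\yy|$.
\end{corollary}

The optimized swap neighborhood of $(x,y)$, as counted in~\cite{CP}, consists of
the rows of all $x'$ and the columns of all $y'$ that differ from $x$ and $y$,
respectively, in at most one coordinate. It can be searched in polynomial time
and has at least $|\yy|$ members. Theorem~\ref{thm:structure}(ii) now gives the
following.

\begin{corollary}
Assume nonuniform ETH. For every deterministic polynomial time heuristic, the
solutions that it dominates on all instances of given dimensions number at most
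\[
(mn)^{O(1)}(n^m+m^n)\ \text{ for BQAP1},\qquad
(mn)^{O(1)}(m^m+n^n)\ \text{ for BQAP2},
\]
and at most $(mn)^{O(1)}(2^m+2^n)$ for BBQP and $(mn)^{O(1)}(m!+n!)$ for BAP. In
particular, no polynomially searchable cost-independent neighborhood of BQAP1 or
BQAP2 exceeds the optimized swap neighborhood in size by more than a polynomial
factor.
\end{corollary}

For $m=n$, the algorithms of~\cite{CP} dominate at least $n^{2n-2}$ solutions on
each instance. Under nonuniform ETH, at most $n^{n+O(1)}$ solutions are dominated
on every instance, by these or by any other deterministic polynomial time
algorithm.

\begin{thebibliography}{99}

\bibitem{Adl} L.~Adleman, Two theorems on random polynomial time,
\emph{Proc.\ 19th FOCS} (1978), 75--83.

\bibitem{AEOP} R.\,K.~Ahuja, \"O.~Ergun, J.\,B.~Orlin and A.\,P.~Punnen, A survey
of very large-scale neighborhood search techniques, \emph{Discrete Appl.\ Math.}
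123 (2002), 75--102.

\bibitem{Alon} N.~Alon, On the density of sets of vectors, \emph{Discrete Math.}
46 (1983), 199--202.

\bibitem{AMS} N.~Alon, G.~Moshkovitz and N.~Solomon, Traces of hypergraphs,
\emph{J.\ London Math.\ Soc.} 100 (2019), 498--517.

\bibitem{CGFS} F.\,R.\,K.~Chung, R.\,L.~Graham, P.~Frankl and J.\,B.~Shearer,
Some intersection theorems for ordered sets and graphs, \emph{J.\ Combin.\ Theory
Ser.~A} 43 (1986), 23--37.

\bibitem{CP} A.~\'Custi\'c and A.\,P.~Punnen, Average value of solutions of the
bipartite quadratic assignment problem and linkages to domination analysis,
arXiv:1512.02709.

\bibitem{DW} V.\,G.~Deineko and G.\,J.~Woeginger, A study of exponential
neighborhoods for the travelling salesman problem and for the quadratic
assignment problem, \emph{Math.\ Program.} 87 (2000), 519--542.

\bibitem{Fra} P.~Frankl, On the trace of finite sets, \emph{J.\ Combin.\ Theory
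Ser.~A} 34 (1983), 41--45.

\bibitem{GY} G.~Gutin and A.~Yeo, Upper bounds on ATSP neighborhood size,
\emph{Discrete Appl.\ Math.} 129 (2003), 533--538.

\bibitem{IP} R.~Impagliazzo and R.~Paturi, On the complexity of $k$-SAT,
\emph{J.\ Comput.\ System Sci.} 62 (2001), 367--375.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane, Which problems have strongly
exponential complexity?, \emph{J.\ Comput.\ System Sci.} 63 (2001), 512--530.

\bibitem{KW} D.\,J.~Kleitman and K.\,J.~Winston, On the number of graphs without
4-cycles, \emph{Discrete Math.} 41 (1982), 167--172.

\bibitem{Paj} A.~Pajor, \emph{Sous-espaces $\ell_1^n$ des espaces de Banach},
Hermann, Paris, 1985.

\bibitem{PSS} C.~Papadimitriou, M.~Schapira and Y.~Singer, On the hardness of
being truthful, \emph{Proc.\ 49th FOCS} (2008), 250--259.

\bibitem{PSK} A.\,P.~Punnen, P.~Sripratak and D.~Karapetyan, Average value of
solutions for the bipartite boolean quadratic programs and rounding algorithms,
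\emph{Theoret.\ Comput.\ Sci.} 565 (2015), 77--89.

\bibitem{PW} A.\,P.~Punnen and Y.~Wang, The bipartite quadratic assignment
problem and extensions, \emph{European J.\ Oper.\ Res.} 250 (2016), 715--725.

\bibitem{SCPB} V.~Sokol, A.~\'Custi\'c, A.\,P.~Punnen and B.~Bhattacharya,
Bilinear assignment problem: large neighborhoods and experimental analysis of
algorithms, arXiv:1707.07057.

\bibitem{VV} L.\,G.~Valiant and V.\,V.~Vazirani, NP is as easy as detecting
unique solutions, \emph{Theoret.\ Comput.\ Sci.} 47 (1986), 85--93.

\end{thebibliography}

\end{document}
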